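# The Price of Anarchy of Boltzmann Q-Learning in Affine Congestion Games Is Unbounded

Claude

*Autonomous unpublished manuscript*

## Abstract

In a nonatomic congestion game with affine costs, equilibrium play costs at most $4/3$ times the optimum. Up to an exploration term, the replicator equation model of Q-learning obeys the same bound. We show that Q-learning itself, which updates only the action it plays, obeys no constant bound.

For every Boltzmann parameter and every $R$, we construct a three-population affine congestion game and an open set of initial Q-values with the following property. The continuity equation model of Hu, Leung, Leung and Soh has social cost at least $R$ times the optimum at all times, although the exploration term is negligible. The result extends, with high probability, to the stochastic algorithm with a large finite number of agents. There it holds for exponentially many rounds under a small constant learning rate, and forever under small square-summable rates. We also prove unboundedness for a single population, using an initial distribution with two atoms. For that construction we do not claim stability.

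## 1 Introduction

Large multi-agent systems often share congestible resources such as roads, servers and communication channels. When each agent learns on its own, the designer needs to know how much the system will pay in the long run.

For affine costs there is a classical answer. Every equilibrium costs at most $4/3$ times the optimum [5]. This *price of anarchy* bound does not require convergence, since it also holds for the time-averaged cost of no-regret learners [6, 7]. Up to an exploration term, it covers the replicator equation model (REM) [3, 4], through which Q-learning is usually studied.

However, Hu et al. [1] pointed out that the REM treats all Q-values as if they were updated together, whereas Q-learning [2] updates one at a time. They derived a continuity equation model (CEM) that respects this asynchrony and allows agents to hold different Q-values. Their experiments show that the two models can disagree about the speed of learning and about which equilibrium is reached. Neither discrepancy threatens the $4/3$ bound. This leaves a basic question: does the efficiency guarantee of the REM hold for Q-learning, perhaps with a worse constant?

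We show that it fails for every constant. The reason is that a Q-learner averages the cost of a route on a clock of its own, which runs exponentially faster when the agent is doing badly (Section 4). Suppose that a good route is congested only during rare rushes, and that these rushes also make the agent's current route slightly worse. Then almost all trials of the good route take place during rushes, and the agent never adopts it. The main work is to make other Q-learners generate such rushes forever, in a fixed game whose optimum is cheap.

Our contributions are as follows. In each case the game depends on the Boltzmann parameter $\tau$ and the target ratio $R$.

- **A robust lower bound (Theorem 1).** In a game with three populations, the CEM costs at least $R$ times the optimum at all times. This holds for every initial distribution supported in a certain box, and under arbitrary small errors in the observed costs.
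- **The stochastic algorithm (Corollary 1).** From the same box, the bound holds with high probability for many agents who run Q-learning with small learning rates.
- **A single population (Theorem 2).** In the one-population model of [1], the same bound holds for a particular initial distribution with two atoms.

## 2 Related Work

The long-run theory of Boltzmann Q-learning mostly concerns the REM, which converges to quantal response equilibria in potential and monotone games [9, 10]. The REM describes learners who divide each update by the probability of the action played [11, 12]. For the unmodified update, Cominetti et al. [13] proved convergence, including in traffic games, when choices are sufficiently noisy.

Unmodified Q-learning is known to oscillate in the prisoner's dilemma [14, 15, 16]. The closest study to ours is by Carissimo et al. [17]. They simulated $\epsilon$-greedy Q-learners on Braess's network and observed cycles whose cost is *below* the equilibrium cost. We prove a Boltzmann counterpart of this effect in Lemma 5, and then use it to make a larger game inefficient.

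Price of anarchy bounds are known to fail in other ways. Multiplicative weights with a large effective step size can have high social cost [20]. The static bound fails when the sign constraints on cost coefficients are dropped [21]. Our coefficients are nonnegative, and our results hold in the continuous-time limit. We know of no earlier unbounded lower bound for Q-learning in this regime.

Two ingredients of our constructions have precedents. The avoidance of an action after unrepresentative bad trials is the *hot stove effect* of Denrell and March [19]. Our first oscillator is an embedding of van der Pol's [22]. Strategic opponents can also manipulate Q-learners [18], but in our games all agents run the same algorithm with the same parameters.

## 3 Preliminaries

### 3.1 Affine Congestion Games

A congestion game [23] has finitely many populations and resources. Population $i$ has mass $\mu_i$ and a finite set $\mathcal A_i$ of *routes*, each of which is a set of resources. A flow $o$ distributes each population over its routes.

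A resource with load $x$ costs $\ell(x)=ax+b$, where $a,b\ge0$. We call $a$ its *slope*. The cost $c_j(o)$ of route $j$ is the sum of the costs of its resources. The social cost is $C(o)=\sum_j o_jc_j(o)$, and $\mathrm{OPT}$ is its minimum.

### 3.2 Q-Learning and the Continuity Equation Model

Rewards are negative costs, so we work with the *estimates* $y_j=-Q_j$. An agent picks route $j$ with probability $p_j(y)=e^{-\tau y_j}/\sum_ke^{-\tau y_k}$. It then updates that route only:

$$y_j\leftarrow y_j+\alpha(c_j-y_j).\tag{1}$$

In the CEM [1], the distribution $f$ of estimates in each population satisfies

$$\partial_tf+\alpha\sum_j\partial_{y_j}\big[f\,p_j(y)\,(c_j(o)-y_j)\big]=0 .$$

We solve it along characteristics. Index the agents of population $i$ by the points $\omega$ of a measure space of mass $\mu_i$, and consider

$$\dot y_j(\omega)=\alpha\,p_j(y(\omega))\big(c_j(o)+\zeta_j(\omega,t)-y_j(\omega)\big),\qquad o_j=\int p_j(y(\omega))\,d\omega.\tag{2}$$

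Initial estimates are always assumed bounded. For $\zeta=0$, this is a locally Lipschitz equation in the supremum norm with bounded trajectories. It therefore has a unique global solution, whose law solves the CEM.

More generally, a *$\delta$-solution* is an absolutely continuous solution of (2) with arbitrary measurable errors $|\zeta_j(\omega,t)|\le\delta$.

Boltzmann exploration has a cost even at equilibrium. We measure it by

$$E=\tau^{-1}\sum_i\mu_i\ln|\mathcal A_i|.$$

Dividing costs and estimates by $\tau$ turns a solution for parameter $1$ into one for parameter $\tau$. It preserves $C/\mathrm{OPT}$ and $E/\mathrm{OPT}$. The rate $\alpha$ only rescales time in (2). Our continuous-time proofs therefore take $\tau=\alpha=1$.

## 4 The Price of Anarchy Revisited

In this section, we recall why the REM is efficient and identify the step that fails for Q-learning.

### 4.1 The Replicator Equation Model

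The REM is the policy dynamics induced by the synchronous update $\dot y_j=\alpha(c_j-y_j)$ [1, Section 4.2]. The following bound is an instance of the standard smoothness argument [7, 8].

**Proposition 1.** *In every affine congestion game, synchronous updates satisfy*

$$\limsup_{T\to\infty}\frac1T\int_0^TC(o(t))\,dt\le\frac43(\mathrm{OPT}+E).$$

*The same holds for every solution of the CEM whose flow converges.*

*Proof.* Let $v=-\ln\sum_je^{-y_j}$. The difference $p\cdot y-v$ is the entropy of $p$, so $p\cdot y\le y_k+\ln|\mathcal A_i|$ for each route $k$. Synchronous updates give $\dot v=p\cdot(c-y)$, and hence

$$p\cdot c-c_k\le\ln|\mathcal A_i|+\dot v-\dot y_k .$$

The derivatives have time average zero. In the CEM with a convergent flow, $y-c\to0$ because the probabilities are bounded below. The same averaged inequality follows.

Sum over the agents, choosing $k$ according to an optimal flow $o^*$. The time average of $C(o)-o^*\cdot c(o)$ is then asymptotically at most $E$. Finally, $x^*\ell(x)\le x^*\ell(x^*)+x\ell(x)/4$ on each resource, so $o^*\cdot c(o)\le\mathrm{OPT}+C(o)/4$. ∎

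### 4.2 The Clock of a Q-Learner

We partition the routes of each population into *classes*, and let $N_j$ be the size of the class of route $j$. Each route receives a private resource of constant cost.

We write the actual cost of route $j$ as $c_j+\ln N_j+b_i$ and its actual estimate as $y_j+\ln N_j+b_i$. Here $b_i$ is a *base cost* for population $i$. From now on, $c_j$ and $y_j$ denote these *reduced* quantities, while $C$ and $\mathrm{OPT}$ still refer to actual costs. The private resources let us prescribe the constant term of each reduced cost, provided that $b_i$ is large enough.

Equation (2) keeps its form, and

$$e^{-v}:=\sum_j\frac{e^{-y_j}}{N_j},\qquad p_j=\frac{e^{v-y_j}}{N_j},\qquad N_j\frac{d}{dt}e^{y_j}=e^{v}\,(c_j+\zeta_j-y_j).\tag{3}$$

The last identity has two consequences. First, a large class is learned slowly. Second, $c_j-y_j$ averages to zero against $e^{v}dt$, whereas Proposition 1 needed it to average to zero against $dt$. Thus an agent gives the most weight to times at which its best estimate is high.

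**Lemma 1.** *Consider one agent on a time interval starting at $t_0$, during which $e^v\ge\rho>0$.*

1. *If an interval contains $y_j(t_0)$ and all values of $c_j+\zeta_j$, then $y_j$ stays in it.*
2. *If $c_j+\zeta_j\le b$, then $y_j\le b+1$ from time $t_0+N_je^{y_j(t_0)}/\rho$ on.*
3. *If $c_j+\zeta_j\ge b$, then $y_j\ge b-1$ from time $t_0+N_je^{b}/\rho$ on.*

*Proof.* The estimate always moves toward $c_j+\zeta_j$. By (3), $e^{y_j}$ moves at speed at least $\rho/N_j$ whenever the two differ by at least $1$. ∎

## 5 Robust Inefficiency

In this section, we construct a game with three populations. A *pacemaker* oscillates and produces a square wave. A *crowd* reacts to each upward step of the wave with a short rush. The rushes keep the *commuters* away from their good route.

### 5.1 Development of the Game

Let $\eta$ be a small absolute constant, fixed in Lemma 2, and let $q$ be a large integer. Put

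$$L=q^5,\quad \mu=1/q,\quad J=\ln L,\quad S=\sqrt L,\quad \beta=4+\eta^2,$$
$$\kappa=\lceil160J/\eta\rceil,\quad M=L^{100},\quad N=\kappa L^{300},\quad\delta=\eta^5 .$$

The shared resources have no constant term. They are:

- $d_1,\dots,d_{10}$, of slope $10\beta/(9\kappa)$;
- $f_1,\dots,f_\kappa$, of slope $1/2$;
- $r$, of slope $L$, and $r'$, of slope $S$.

Let $m$ be the fraction of the pacemaker on class $Z$ of Table 1. Let $\pi_k$ be its fraction on the $k$-th route of class $A$, and $\phi_k$ its fraction using $f_k$. Let $u$ be the flow on class $V$ and $g$ the flow on $G$. Set $\gamma=10\beta+\frac12$ and $h=\frac\kappa2(m-\frac12)$.

| Population (mass) | Class (size) | Shared resources | Reduced cost |
|---|---|---|---|
| Pacemaker ($\kappa$) | $A$ ($10$) | one $d_k$ | $\beta(m-\frac12)+\frac{10\beta}9(\pi_k-\frac{1-m}{10})$ |
| | $Z$ ($N$) | all $d$'s, one $f_k$ | $\gamma(m-\frac12)+\frac12(\kappa\phi_k-m)$ |
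| Crowd ($1$) | $U$ ($1$) | all $f$'s | $h$ |
| | $V$ ($M$) | all $f$'s, $r$, $r'$ | $h+28J+(L+S)u+Lg$ |
| Commuters ($\mu$) | $B$ ($1$) | $r'$ | $L/2+Su$ |
| | $G$ ($1$) | $r$, $r'$ | $(L+S)u+Lg$ |

*Table 1. Where a route uses one resource of a family, the routes of its class are divided equally among that family.*

The base costs $100$, $3\kappa/4+S\mu$ and $S\mu$ make all private costs nonnegative. The crowd always puts load $1$ on each $f_k$, so the pacemaker is unaffected by the choices of the other populations.

Define the reference estimates $y^0$ by

$$y_Z=0.67\eta^3/4,\quad y_A=y_Z-1.5\eta,\quad y_U=y_V=0,\quad y_B=L/2,\quad y_G=0.8L .$$

In the next three lemmas, we consider any $\delta$-solution in which every estimate starts within $\delta$ of its reference value.

**Lemma 2 (pacemaker).** *For small $\eta$ and large $q$, time is divided into a low phase, a transition, a high phase, a transition, and so on. Phases last $\Theta(N)$ and transitions last $O(1)$. At all times $|h|\le42J-1$. In low phases $h\le-15J-1$, and in high phases $h\ge15J+1$.*

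*Proof.* Fix one pacemaker agent, one $A$-route and one $Z$-route. Using their estimates, define

$$x=(y_A-y_Z)/\eta,\qquad z=4y_Z/\eta^3 .$$

Let $D$ be the supremum of $y_j(\omega)-y_{j'}(\omega')$ over all pacemaker agents and all pairs of routes in a common class. We work up to the first exit from the region $|x|\le3$, $|z|\le1$, $D\le2\eta^4$. The bounds below show that no exit occurs.

In this region, all reduced costs and estimates of the pacemaker are $O(\eta)$, and $p_j=(1+O(\eta))/(2N_j)$. The implied constants are absolute.

*The agents stay together.* For routes in a common class, a given agent has $|p_j-p_{j'}|\le D\max(p_j,p_{j'})$. Table 1 then gives $|c_j-c_{j'}|\le0.3D$. Also $p_{j'}(\omega')/p_j(\omega)=1+O(D)$. So the difference $\Delta=y_j(\omega)-y_{j'}(\omega')$ satisfies

$$\dot\Delta\le p_j(\omega)\big[0.3D+O(\eta D)+2\delta-\Delta\big]\le p_j(\omega)\big[0.7\eta^4-\Delta\big].$$

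Initially $D\le2\delta$, and hence $D\le\eta^4$ throughout.

*Reduction to the plane.* Expanding the logistic function gives

$$m-\tfrac12=\frac{\eta x}4-\frac{\eta^3x^3}{48}+O(\eta^4).$$

Write $F(x)=x-x^3/3$. For the chosen agent and routes,

$$c_A+\zeta-y_A=\tfrac{\eta^3}4\big(F(x)-z+O(\eta)\big),\qquad c_Z+\zeta-y_Z=\tfrac{\gamma\eta}4\big(x+O(\eta)\big).$$

Put $\lambda=\eta^2/80$ and $\epsilon=\gamma/(2N\eta^2)$. For $N\ge\eta^{-3}$ we obtain

$$\dot x=\lambda\big(F(x)-z+e_1\big),\qquad\dot z=\epsilon(x+e_2),\qquad h=20J(x+e_3),\tag{4}$$

with $e_1,e_2,e_3=O(\eta)$. We now fix $\eta$ so that each $|e_k|\le10^{-3}$. From here on, constants may depend on $\eta$.

*One half-cycle.* Suppose that $x\in[-2.05,-1]$ and $z\in[0.65,0.69]$, as is true initially. A low phase starts, and lasts until $x$ first equals $-0.8$. During it, $x\ge-2.05$ because $F(-2.05)>0.8$. Thus $-2.1\epsilon\le\dot z\le-0.7\epsilon$.

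While $z\ge-0.66$, we have $\dot x<0$ at $x=-1$, so the phase cannot end. Once $z\le-0.68$, we have $\dot x\ge\lambda/100$, because $F\ge-2/3$ on the relevant range. The phase then ends within time $O(1)$. It therefore lasts $\Theta(1/\epsilon)=\Theta(N)$ and ends with $-0.68-O(\epsilon)\le z\le-0.66$.

On $[-0.8,1]$ we have $F\ge-0.63$, so $\dot x\ge\lambda/100$ there while $z\le-0.65$. After a transition of length $O(1)$, we reach $x=1$ with $z\in[-0.69,-0.65]$.

This is the starting condition with $(x,z)$ replaced by $(-x,-z)$. That substitution preserves the two differential equations in (4) and their error bounds, so the argument repeats. The bounds on $h$ follow from (4). ∎

The crowd pays $h$ on all of its routes. When $h$ jumps up, it learns this quickly about $U$ and slowly about $V$, so it moves to $V$ for a while.

**Lemma 3 (crowd).** *For large $q$, the following holds as long as $Lg\le1$. If a low phase ends at time $t_*$, then $u\ge0.99$ on $[t_*+2L^{58},\,t_*+L^{59}]$. Outside the transitions and the first $L^{186}$ time units of each phase, $u\le e/L$.*

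*Proof.* Fix a crowd agent, and let $\theta$ denote any of its $V$-estimates. Lemma 1(1) gives $|y_U|\le42J$ and $\theta\ge-14J$. Consequently

$$L^{-43}\le e^v\le L^{42},\qquad\frac d{dt}e^\theta\le\frac{L^{42}\cdot2L}{M}=2L^{-57}.\tag{5}$$

We apply Lemma 1 with $\rho=L^{-43}$. In a low phase, $y_U\le-15J+1$ after time $L^{85}$. In a high phase, $c_V+\zeta\ge43J$, so $\theta\ge43J-1$ after time $L^{186}$. In either case, the probability of class $V$ is then at most $e^{y_U-\min\theta}\le e/L$. This proves the second claim.

Next we show by induction that $\theta\le70J+5$ at the end of each phase, and $\theta\le13J+5$ at the end of each low phase. The first bound holds initially.

By (5), a transition and the first $L^{186}$ time units of the next phase leave $e^\theta\le5L^{129}$. For the rest of that phase, $(L+S)u+Lg\le4$. Thus $c_V+\zeta\le70J+4$, and $c_V+\zeta\le13J+4$ if the phase is low. Lemma 1(2) gives the required bound within a further time $5L^{272}=o(N)$.

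Finally, let a low phase end at $t_*$. By (5), $\theta\le13J+6$ until time $t_*+L^{59}$. The high phase starts within time $O(1)$, so Lemma 1(3) gives $y_U\ge15J-1$ from $t_*+2L^{58}$ to the end of that phase. On the stated interval, $p_U\le e^{\max\theta-y_U}\le e^7L^{-2}$. ∎

We call the intervals $[t_*+2L^{58},\,t_*+L^{59}]$ *rushes*.

**Lemma 4 (commuters).** *For large $q$, every commuter has $y_G\ge0.75L$ and $y_B\le L/2+S+1$ at all times. In particular, $Lg\le1$.*

*Proof.* Lemma 1(1) gives $L/2-1\le y_B\le L/2+S+1$. We work up to the first time at which $\inf_\omega y_G(\omega)=0.7L$. Until then $Lg\le1$, so Lemma 3 applies. Moreover $p_B\ge\frac12$, so $\frac12e^{y_B}\le e^v\le e^{y_B}$.

Fix a commuter and define

$$\xi=\frac{y_B-L/2}S,\qquad W=e^{y_G}-\frac LS\,e^{y_B}.$$

When we differentiate $W$ using (3), the terms $Lu$ cancel. Whenever $y_G\le0.8L$, we get

$$\dot W\ge e^v\big(L\xi-y_G-1-L/S\big)\ge Le^v(\xi-0.81).\tag{6}$$

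The right side is always at least $-Le^{L/2+0.81S}$.

During a rush, $\dot\xi=p_B(u+\zeta/S-\xi)$ brings $\xi$ above $0.9$ within ten time units. For the rest of the rush, the right side of (6) is at least $0.04Le^{L/2+0.9S}$.

Every interval of length $L^{301}$ contains a whole rush, and $0.04e^{0.09S}>L^{301}$. So $W$ has a net increase over any such interval on which $y_G\le0.8L$. It follows that, over an interval of any length on which $y_G\le0.8L$, it decreases by at most $L^{302}e^{L/2+S}$.

If $y_G(t)<0.8L$, apply this from the last earlier time at which $y_G=0.8L$, or from time $0$ if there is none. We obtain

$$e^{y_G(t)}\ge W(t)\ge e^{0.8L-1}-e^{0.6L}\ge e^{0.75L}.$$

Hence the infimum never reaches $0.7L$. ∎

We arrive at our main result.

**Theorem 1.** *There is an absolute constant $\delta>0$ with the following property. For all $\tau,\alpha>0$ and $R\ge2$, there are an affine congestion game with three populations and reference estimates $y^0$ such that:*

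1. *the game has $R^{O(1)}$ routes and resources, and $0<E\le\mathrm{OPT}/R$;*
2. *every $(\delta/\tau)$-solution whose estimates all start within $\delta/\tau$ of $y^0$ satisfies*

$$C(o(t))\ge R\cdot\mathrm{OPT}\qquad\text{for all }t\ge0 .$$

*In particular, this holds for every solution of the CEM whose initial distribution is supported in that box.*

*Proof.* Send the commuters to $G$, the crowd to $U$, and the pacemaker to one $A$-route. This flow costs $L\mu^2+O(\sqrt L)$. Conversely, every flow costs at least $Lg^2+(\mu-g)L/2\ge L\mu^2$, since $g\le\mu\le\frac14$. Thus $\mathrm{OPT}=(1+o(1))q^3$, while $E=O(J^2)$.

By Lemma 4, the social cost at every time is at least $(\mu-g)L/2\ge(q^4-1)/2$. Take $q$ to be the larger of $\lceil3R\rceil$ and a suitable absolute constant, and rescale by $\tau$. ∎

### 5.2 Key Properties of the Construction

**Separation from the REM.** By Proposition 1, synchronous learners in this game pay at most $\frac43(1+1/R)\,\mathrm{OPT}$ on average, from any initial estimates. The loss is therefore caused by the asynchronous update.

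**The avoided route is cheap.** By Lemma 3, $u\le e/L$ except during a fraction $O(L^{-114})$ of the time. The average reduced cost of $G$ is thus $O(1)$, while that of $B$ is at least $L/2$. Every commuter keeps trying $G$ at a rate bounded away from zero, yet its estimate stays above $0.75L$.

**Extension to the stochastic algorithm.** Let population $i$ consist of $n\mu_i$ agents of weight $1/n$, where $n$ is a multiple of $q$. In round $t$, the agents choose routes independently and apply (1) to their realized costs. They use a common deterministic rate $\alpha_t\in(0,1]$. The cheap flow in the proof of Theorem 1 is feasible in this finite game.

**Corollary 1.** *For the game and initial box of Theorem 1, there are $n_0,K,c>0$, depending only on $R$ and $\tau$, such that the following holds for $n\ge n_0$. The expected social cost of a round, conditional on the past, is at least $R\cdot\mathrm{OPT}$:*

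1. *in each of the first $T$ rounds, with probability at least $1-KnTe^{-c/\alpha}$, if $\alpha_t\equiv\alpha$;*
2. *in every round, with probability at least $1-Kn\exp(-c/\sum_t\alpha_t^2)$, if $\sum_t\alpha_t^2<\infty$.*

The second case includes $\alpha_t=1/(t+t_0)$ for large $t_0$.

*Proof.* Take $\tau=1$. Updates are convex combinations, so all estimates remain in a bounded box that does not depend on $n$. Put $\Phi_j(y,o)=p_j(y)(c_j(o)-y_j)$, and let $o_t$ be the conditionally expected flow. Since costs are affine, each agent satisfies

$$y_{t+1}=y_t+\alpha_t\big(\Phi(y_t,o_t)+O(1/n)+\nu_t\big),$$

where the $\nu_t$ are bounded martingale differences.

Let $\Xi_0=0$. In case 1 set $\Xi_{t+1}=(1-\alpha)\Xi_t+\alpha\nu_t$, and in case 2 set $\Xi_{t+1}=\Xi_t+\alpha_t\nu_t$. In case 1, the squared coefficients of the $\nu_s$ in $\Xi_t$ sum to at most $\alpha$.

Fix a small $\rho>0$. Apply the Azuma–Hoeffding inequality, in its maximal form in case 2, and take a union bound. With the stated probability, $\|\Xi_t\|_\infty\le\rho$ for all agents and all relevant rounds.

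On this event, interpolate $\tilde y_t=y_t-\Xi_t$ linearly, giving round $t$ the duration $\alpha_t$. Let $\tilde o$ be the flow defined by $\tilde y$. Then

$$\dot{\tilde y}=\Phi(\tilde y,\tilde o)+O\big(\rho+1/n+\sup_t\alpha_t\big).$$

The probabilities $p_j$ are bounded below near the box. So $\tilde y$ is a $\delta$-solution when $\rho$, $1/n$ and $\sup_t\alpha_t$ are small enough. For larger rates, increasing $K$ makes the claim vacuous.

Lemma 4 applies to $\tilde y$, so the true estimates satisfy $y_G-y_B\ge0.2L$. The expected flow on $G$ is then at most $1/L$, and the cost bound follows as in Theorem 1. ∎

## 6 Inefficiency in a Single Population

In the model of [1], every agent has access to every route. Different roles must then be sustained by differences in Q-values alone. We use a *majority* that oscillates on an expensive Braess network, and a small *minority* that rushes whenever the majority takes the shortcut.

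### 6.1 Development of the Game

Notation from Section 5 is redefined here. Let $L$ be a large integer, and put $\mu=L^{-2}$, $\Lambda=1600L^4$ and $M=L^{10}$. The majority has mass $1$ and the minority has mass $\mu$. Multiplying all slopes by $1+\mu$ normalizes the total mass to $1$.

The shared resources are:

- $d_1,d_2$, of slope $2L$;
- $40L$ resources $f_k$, of slope $40L$;
- $40L^3$ resources $r_k$, of slope $40L^3$.

Routes are again divided equally among resources. The base cost is $1600$, which makes all private costs nonnegative.

| Class (size) | Shared resources | Reduced cost without leakage | Majority starts at | Minority starts at |
|---|---|---|---|---|
| $B$ ($40L^2$) | one $d_k$ | $2.5L+Lm$ | $2.5L+\ln9$ | $\sqrt L$ |
| $Y$ ($40L^3$) | both $d$'s, one $f_k$ | $2L+(2L+1)m$ | $2.5L$ | $\sqrt L$ |
| $U$ ($1$) | all $f$'s | $40Lm$ | $7L$ | $0$ |
| $V$ ($M$) | all $f$'s, all $r$'s | $40Lm+\ln\Lambda+\Lambda u$ | $7L$ | $\ln\Lambda$ |
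| $G$ ($40L^3$) | one $r_k$ | $\sqrt L+40Lu$ | $7L$ | $\sqrt L$ |

*Table 2. The single-population game and its initial estimates.*

We consider the exact solution, with $\zeta=0$. By symmetry and uniqueness, each group keeps a single estimate for each class. We write $y_X,v$ for the majority and $\hat y_X,\hat v$ for the minority. The majority chooses class $X$ with probability $p_X=e^{v-y_X}$, and $N_X\dot y_X=p_X(c_X-y_X)$. The same holds for the minority. The variables in Table 2 are

$$m=\frac{p_Y}{p_B+p_Y},\qquad u=\hat p_V .$$

The *leakage* is the larger of $p_U+p_V+p_G$ and $\hat p_B+\hat p_Y+\hat p_G$. We work up to the first time at which it reaches $e^{-\sqrt L/2}$, and will show that this never happens. All slopes and class sizes are polynomial in $L$. Until that time, the costs in Table 2 are therefore correct to within $\varepsilon=e^{-\sqrt L/3}$.

**Lemma 5 (the shortcut is rarely used).** *For large $L$, we have $2.4L\le y_Y\le4.1L$, and for all $t_1\le t_2$,*

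$$\int_{t_1}^{t_2}m\,dt\le L^4+e^{-L/3}(t_2-t_1).\tag{7}$$

*Proof.* Write $y_B=L(2.5+a)$ and $y_Y=L(2.5+\theta)$, so that $m/(1-m)=e^{L(a-\theta)}$. Change time by $ds=(p_B+p_Y)\,dt/(40L^2)$. Then

$$a'=(1-m)\big(m-a+o(1)\big),\qquad\theta'=\frac mL\big(2m-\tfrac12-\theta+o(1)\big),$$

where the errors vanish uniformly as $L\to\infty$.

These equations preserve $-0.01\le a\le1.01$ and $\theta\le1.6$. At $\theta=-0.1$ we have $m=1-o(1)$ and $\theta'>0$. Hence $\theta\ge-0.1$, which proves the bounds on $y_Y$.

For $m\in[0.01,0.99]$ we have $|a-\theta|\le5/L$, and so

$$(a-\theta)'=(1-m)(m-\theta)+o(1).\tag{8}$$

For all $m$, the function $H=Le^{L\theta}-e^{La}$ satisfies

$$H'=Lme^{L\theta}\big(m-\tfrac12+a-\theta+o(1)\big).\tag{9}$$

We follow one cycle from a state with $m=0.9$ and $\theta\le0.2$, such as the initial state.

*Stage 1: until $m=0.7$.* At the start $H\ge e^{-0.1L}$. By (9), $H'\ge0.1Le^{L\theta}\ge H/10$. Since $H\le Le^{1.6L}$, the stage lasts $O(L)$.

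By (8), $m$ cannot fall below $0.9$ before $\theta$ has reached $0.85$. Afterwards, $\theta$ cannot fall below $0.85$ while $m\ge0.7$. So the stage ends with $\theta\ge0.85$.

*Stage 2: until $a=0.1$.* Suppose that $a\ge0.1$, $\theta\ge0.8$ and $m\le0.7$. Then either $m<0.01$ or $a\ge0.79$. In both cases $a'\le-0.02$, while $\theta'=O(1/L)$. So $m$ decreases, and the stage ends within time $O(1)$ with $\theta\ge0.8$.

*Stage 3: until $m=0.3$.* Here $a<\theta$, so $(L-1)e^{L\theta}\le H\le Le^{L\theta}$. By (9), $(\ln H)'\le-m/10$. Thus $\int m\,ds=O(L)$ over the stage, and the stage ends because $m\ge e^{-2L}$.

By (8), $m$ cannot reach $0.1$ before $\theta$ has fallen to $0.15$. Afterwards, $\theta$ cannot exceed $0.15$ while $m\le0.3$. So the stage ends with $\theta\le0.15$.

Until $\theta$ first reaches $0.5$, the bound $a\le0.1$ persists. During that period $m\le e^{-0.4L}$ and $|\theta'|\le e^{-0.4L}$. The stage therefore lasts at least $0.3e^{0.4L}$.

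*Stage 4: until $m=0.9$.* While $\theta\le0.2$, equation (8) gives $(a-\theta)'\ge0.005$. The stage ends within time $O(1/L)$ with $\theta\le0.2$, which completes the cycle.

In the original time, each cycle has $\int m\,dt=O(L^3)$ and lasts at least $e^{0.4L}$. This gives (7). ∎

**Lemma 6 (minority).** *For large $L$, we have $\hat y_V\le\ln\Lambda+8$ and $\hat y_B,\hat y_Y,\hat y_G\ge\sqrt L-1$.*

*Proof.* Lemma 1(1) gives the second claim. It also gives $-\varepsilon\le\hat y_U\le41L$ and $\hat y_V\ge\ln\Lambda-\varepsilon$. In particular, $e^{\hat v}\ge\frac12$.

We have $u\le\min(1,e^{\hat y_U-\hat y_V})$. Treating $\hat y_U\le1$ and $\hat y_U>1$ separately, we get $\Lambda u\le3+\Lambda\hat y_U$. By (3), the function $\Psi=Me^{\hat y_V}+2\Lambda e^{\hat y_U}$ therefore satisfies

$$\dot\Psi\le e^{\hat v}\big[120\Lambda Lm+4-(\hat y_V-\ln\Lambda)-\Lambda\hat y_U\big].$$

Let $\Psi_0=e^6M\Lambda=\Theta(L^{14})$, and suppose that $2\Psi_0\le\Psi\le3\Psi_0$. The lower bound forces $\hat y_V\ge\ln\Lambda+6$ or $\hat y_U\ge1$. The upper bound gives $e^{\hat v}\le e^{\hat y_V}\le3e^6\Lambda$. Hence

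$$\dot\Psi\le O(\Lambda^2L)\,m-\tfrac12 .$$

By (7), $\Psi$ gains at most $O(L^{13})$ during any stay in this range. It starts below $2\Psi_0$, so it never reaches $3\Psi_0$. The bound on $\hat y_V$ follows. ∎

**Lemma 7 (majority).** *For large $L$, we have $y_U,y_V,y_G\ge6L$.*

*Proof.* For $X\in\{U,V\}$, put $W_X=N_Xe^{y_X}-20N_Ye^{y_Y}$. We have $c_X\ge40Lm-\varepsilon$ and $y_Y\ge2.4L$. The terms $40Lm$ cancel in (3), leaving

$$\dot W_X\ge e^v\big(8L-y_X-O(1)\big).\tag{10}$$

The cost of $G$ responds to $m$ only after the minority has moved. To account for this delay, put

$$W_G=N_Ge^{y_G}-20N_Ye^{y_Y}+e^v\hat y_U .$$

Since $\hat p_U\le\min(1,e^{\hat y_V-\hat y_U})$, Lemma 6 gives $\hat p_U\hat y_U\le\hat y_V+1=O(\ln L)$. Therefore

$$c_G+\dot{\hat y}_U\ge\sqrt L+40Lm\,(u+\hat p_U)-O(\ln L)\ge40Lm .$$

Also $\dot v=\sum_Xp_X\dot y_X=O(1/L)$, because $N_B,N_Y\ge40L^2$ and the leakage is negligible. Thus $\hat y_U\dot v=O(1)$, and (10) holds for $X=G$ as well.

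Each $W_X$ is therefore nondecreasing while $y_X\le7L$. It differs from $N_Xe^{y_X}$ by at most $e^{5L}$, since $v\le y_Y\le4.1L$. As $y_X$ starts at $7L$, we get $e^{y_X}\ge e^{7L}-2e^{5L}$. ∎

**Theorem 2.** *For all $\tau,\alpha>0$ and $R\ge2$, there is a single-population affine congestion game with $R^{O(1)}$ routes and resources and $0<E\le\mathrm{OPT}/R$ that has the following property. For some initial distribution with two atoms, the solution of the CEM satisfies $C(o(t))\ge R\cdot\mathrm{OPT}$ for all $t\ge0$.*

*Proof.* By Lemmas 5–7, the leakage is at most $e^{-\sqrt L+O(\ln L)}$. It therefore never reaches $e^{-\sqrt L/2}$, and the lemmas hold for all time. A mass $1-o(1)$ always uses $B$ or $Y$, so $C(o(t))\ge(2-o(1))L$.

Spreading all agents evenly over $G$ costs $(1+o(1))\sqrt L$. Conversely, any flow either puts mass at least $\frac12$ on $U\cup V$, at a cost of at least $400L^2$, or puts mass at least $\frac12$ on routes that cost at least $\sqrt L$. Thus

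$$\tfrac12\sqrt L\le\mathrm{OPT}\le(1+o(1))\sqrt L .$$

Since $E=O(\ln L)$, it suffices to take $L$ to be a large constant multiple of $\lceil R\rceil^3$. ∎

### 6.2 Key Properties of the Construction

**Persistent heterogeneity.** The two groups face the same costs and run the same algorithm, yet they use essentially disjoint routes forever. Under synchronous updates, the difference between their estimates would decay as $e^{-\alpha t}$.

**Escape from Braess's paradox.** Delete the minority and the classes $U,V,G$. What remains is Braess's network with duplicated routes and a homogeneous population. A symmetric flow costs $L(2.5+m/2+m^2)+O(\ln L)$, so the equilibrium costs $3L+O(\ln L)$.

The proof of Lemma 5 applies unchanged. From the stated initial estimates, the long-run average cost is $2.5L+O(\ln L)$, which is asymptotically optimal. The same oscillation thus helps the population in the small game and traps it in the larger one.

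## 7 Discussion

We have shown that no constant price of anarchy holds for Boltzmann Q-learning in affine congestion games. The distinction between synchronous and asynchronous updates drawn in [1] thus separates a $4/3$ guarantee from unbounded inefficiency. By Proposition 1, frequency-adjusted updates [11, 12] restore the guarantee in the continuous-time limit.

These are worst-case results. The games depend on $\tau$ and are very large, and the initial Q-values are chosen. Routes are prescribed sets of resources, and need not be all the paths of a graph. Theorem 2 concerns an exact solution with two atoms, and we have not shown that it survives noise or a spreading of those atoms. Learning rates that depend on visit counts are not covered.

Three questions remain open. Is there a robust example with one population? Can a single homogeneous population be arbitrarily inefficient? How fast can the ratio grow with the number of routes, beyond the small power obtained here?

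## References

[1] S. Hu, C.-W. Leung, H.-f. Leung, H. Soh. The dynamics of Q-learning in population games: a physics-inspired continuity equation model. AAMAS 2022. arXiv:2203.01500.

[2] C. Watkins, P. Dayan. Q-learning. *Machine Learning* 8, 1992.

[3] K. Tuyls, K. Verbeeck, T. Lenaerts. A selection-mutation model for Q-learning in multi-agent systems. AAMAS 2003.

[4] Y. Sato, J. Crutchfield. Coupled replicator equations for the dynamics of learning in multiagent systems. *Physical Review E* 67, 2003.

[5] T. Roughgarden, É. Tardos. Bounding the inefficiency of equilibria in nonatomic congestion games. *Games and Economic Behavior* 47, 2004.

[6] A. Blum, E. Even-Dar, K. Ligett. Routing without regret. *Theory of Computing* 6, 2010.

[7] T. Roughgarden. Intrinsic robustness of the price of anarchy. *Journal of the ACM* 62, 2015.

[8] J. Correa, A. Schulz, N. Stier-Moses. A geometric approach to the price of anarchy in nonatomic congestion games. *Games and Economic Behavior* 64, 2008.

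[9] S. Leonardos, G. Piliouras. Exploration-exploitation in multi-agent learning: catastrophe theory meets game theory. AAAI 2021.

[10] A. Hussain, F. Belardinelli, G. Piliouras. Asymptotic convergence and performance of multi-agent Q-learning dynamics. arXiv:2301.09619.

[11] D. Leslie, E. Collins. Individual Q-learning in normal form games. *SIAM Journal on Control and Optimization* 44, 2005.

[12] M. Kaisers, K. Tuyls. Frequency adjusted multi-agent Q-learning. AAMAS 2010.

[13] R. Cominetti, E. Melo, S. Sorin. A payoff-based learning procedure and its application to traffic games. *Games and Economic Behavior* 70, 2010.

[14] M. Wunder, M. Littman, M. Babes. Classes of multiagent Q-learning dynamics with ε-greedy exploration. ICML 2010.

[15] M. Banchio, G. Mantegazza. Artificial intelligence and spontaneous collusion. arXiv:2202.05946.

[16] D. Goll, J. Heitzig, W. Barfuss. Deterministic model of incremental multi-agent Boltzmann Q-learning: transient cooperation, metastability, and oscillations. arXiv:2501.00160.

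[17] C. Carissimo, J. Nagler, H. Nax. Cycles and collusion in congestion games under Q-learning. arXiv:2502.18984.

[18] Y. Arslantas, E. Yuceel, M. Sayin. Strategizing against Q-learners: a control-theoretical approach. arXiv:2403.08906.

[19] J. Denrell, J. March. Adaptation as information restriction: the hot stove effect. *Organization Science* 12, 2001.

[20] T. Chotibut, F. Falniowski, M. Misiurewicz, G. Piliouras. The route to chaos in routing games: when is price of anarchy too optimistic? NeurIPS 2020.

[21] G. Piliouras, I. Gemp, S. Liu, L. Marris. Paradoxes of game theoretic equilibria and price of anarchy. arXiv:2607.11752.

[22] B. van der Pol. On "relaxation-oscillations". *Philosophical Magazine* 2, 1926.

[23] W. Sandholm. *Population Games and Evolutionary Dynamics*. MIT Press, 2010.
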